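# Smoothed Complexity of Branch-and-Bound and Safe Screening for Logistic Regression with ℓ₀–ℓ₂ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic relaxations, safe screening and branch-and-bound solve large instances of $\ell_0$–$\ell_2$ regularized logistic regression, although the problem is NP-hard. We prove a guarantee for this approach on arbitrary data. Suppose the observations have norm at most $R$ and each of the $n$ features is rescaled at random by a relative amount $\sigma$. Then branch-and-bound finds and certifies an optimal solution with at most $2n^2\exp(3\gamma R^2/(8\sigma))$ branchings in expectation, where $1/\gamma$ is the ridge weight. Nothing is assumed about correlations, labels, sample size or sparsity. A bound of the same form holds under a cardinality constraint. Under Gap-ETH, no algorithm for the penalized problem improves the exponent by more than a constant factor. We also bound the number of features that survive safe screening.

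## 1. Introduction

A logistic model with few nonzero coefficients is easy to interpret and can be fitted from few observations. For a matrix $A\in\mathbb R^{m\times n}$ with rows $A_i$ and columns $A^j$, and labels $y\in\{-1,1\}^m$, the logistic loss is
$$\mathcal L(x)=\frac1m\sum_{i=1}^m\log\big(1+\exp(-y_iA_ix)\big).$$
For $\gamma,\mu>0$ and $k\in[n]$, we study the problems
$$\eta_R=\min_x\ \mathcal L(x)+\tfrac1\gamma\|x\|_2^2+\mu\|x\|_0,\tag{REG}$$
$$\eta_C=\min_x\ \mathcal L(x)+\tfrac1\gamma\|x\|_2^2\quad\text{s.t. }\|x\|_0\le k.\tag{CARD}$$

Safe screening, introduced for the lasso by El Ghaoui et al. (2012), fixes variables without losing optimal solutions. Atamtürk & Gómez (2020) derive such rules for $\ell_0$ least squares from the perspective relaxation, and Deza & Atamtürk (2022) do so for (REG) and (CARD). The latter report average integrality gaps of 0.03–0.04% on synthetic data and eliminate 98% of the features on real data. Their results improve as regularization grows stronger. The same relaxation underlies specialized branch-and-bound solvers (Hazimeh et al., 2022; Liu et al., 2026; Liu & Lodi, 2026). These results raise the question of when the approach is provably fast.

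Existing theory answers different questions. Exactness of the relaxation (Pilanci et al., 2015) and polynomial-time support recovery (Zhu et al., 2020) have been studied for well-conditioned designs with strong signals. For general data there are approximation guarantees that depend on the rank of $A$ (Askari et al., 2022; Yi & Li, 2026). Small branch-and-bound trees are known for random integer *linear* programs with few constraints, or few per scenario (Dey et al., 2021; Borst et al., 2020; Dey et al., 2026). The smoothed analysis of Beier & Vöcking (2006) requires a perturbed linear function and a pseudo-polynomial algorithm.

We give a smoothed analysis (Spielman & Teng, 2004) in which the data are arbitrary and only the scale of each feature is perturbed. The expected tree size is polynomial in $n$ whenever $\gamma R^2/\sigma=O(\log n)$, with an additional factor $1/\sigma$ for (CARD). We know of no earlier polynomial bound for these problems that allows arbitrary correlations and unbounded rank and sparsity. The main idea is that a node which cannot be pruned contains many nearly optimal supports, because the entropy of rounding its solution pays for the rounding error. Consequently, the tree bounds need no estimate of the integrality gap.

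**Outline** Section 2 describes the relaxations, the algorithm and two rounding schemes. Section 3 states and derives the bounds on tree size and screening. Section 4 proves the matching lower bound, and Section 5 concludes.

## 2. Conic Relaxations and Rounding

We identify subsets of $[n]$ with binary vectors. Let
$$f(S)=\min\big\{\mathcal L(x)+\tfrac1\gamma\|x\|_2^2:\operatorname{supp}x\subseteq S\big\},\qquad F(x,z)=\mathcal L(x)+\frac1\gamma\sum_j\frac{x_j^2}{z_j},$$
where $0/0=0$ and $a/0=\infty$ for $a>0$. The conic relaxation of (REG) minimizes $F(x,z)+\mu\sum_jz_j$ over $x$ and $z\in[0,1]^n$. Its value is $\eta_{CR}$. The conic relaxation of (CARD) minimizes $F(x,z)$ subject also to $\sum_jz_j\le k$.

A *node* $N$ fixes some of the $z_j$ to 0 or 1 and leaves the others *free*. Let $\eta(N)$ be the value of its relaxation. Let $(x,z)$ be an optimal solution, chosen with $z_j=0$ whenever $j$ is free and $x_j=0$. Stationarity in $x$ gives
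$$x_j=z_j\xi_j,\qquad \xi_j=-\tfrac\gamma2\,\partial_j\mathcal L(x).\tag{1}$$
For (REG), stationarity in a fractional $z_j$ gives $\xi_j^2=\gamma\mu$. For (CARD), if $z$ is not binary, then $\sum_jz_j=k$ and there is a $\nu>0$ with $\xi_j^2=\gamma\nu$ for all fractional $z_j$. Otherwise $F$ could be decreased by raising one fractional coordinate or by shifting mass between two.

**The algorithm.** Select an open node with the smallest bound $\eta(N)$. If its solution $z$ is binary, stop, since it is optimal. Otherwise branch on a free variable whose column $A^j$ has the largest norm, whether or not that variable is fractional. Safe screening may be applied at any node.

Some open node always contains an optimal support. Hence every branched node has $\eta(N)\le\eta_R$ for (REG), or $\eta(N)\le\eta_C$ for (CARD). Nodes of equal depth are disjoint, and branched nodes occur at no more than $n$ depths.

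**Rounding.** The upper bounds use only convexity of $\mathcal L$ and the inequality
$$\mathcal L(x+h)\le\mathcal L(x)+\nabla\mathcal L(x)'h+\frac{\|Ah\|_2^2}{8m}.\tag{2}$$
Put $\tau_j=\gamma\|A^j\|_2^2/(8m)$ and $v_j=z_j(1-z_j)$. For $c\in\{1,2\}$, define
$$\Psi_c(x,z)=\mathcal L(x)+\frac1\gamma\sum_j\Big(\frac{1+c\tau_j}{z_j}-c\tau_j\Big)x_j^2 .$$

The *independent rounding* of $z\in[0,1]^n$ is the random binary vector $B$ with independent entries and mean $z$.

If $\sum_jz_j=k$, there is also a *dependent rounding* (Srinivasan, 2001). This is a random binary vector $B$ with mean $z$ and $|B|=k$ such that
$$\Pr(B_j=a\ \ \forall j\in J)\le\prod_{j\in J}\Pr(B_j=a)\qquad\text{for all }J\subseteq[n],\ a\in\{0,1\}.$$
Its covariance matrix has zero row sums and nonpositive off-diagonal entries, so diagonal dominance gives
$$\operatorname{Cov}(B)\preceq2\operatorname{diag}(v).\tag{3}$$
Since $z_j$ and $1-z_j$ are both at most $e^{-v_j}$, all $Q\subseteq P\subseteq[n]$ satisfy
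$$\Pr(B\cap P=Q)\le\Big(\prod_{j\in Q}z_j\prod_{j\in P\setminus Q}(1-z_j)\Big)^{1/2}\le\exp\Big(-\frac12\sum_{j\in P}v_j\Big).\tag{4}$$

The next lemma is Maurey's sampling argument (Pisier, 1981). Related roundings appear in Pilanci et al. (2015) and Yi & Li (2026).

**Lemma 1.** *Let $x\in\mathbb R^n$ and $z\in[0,1]^n$.*

*(a) The independent rounding satisfies $\mathbb E f(B)\le\Psi_1(x,z)$.*

*(b) If $\sum_jz_j\le k$, then $\eta_C\le\Psi_2(x,z)$.*

*Proof.* We may assume that $x_j=0$ whenever $z_j=0$. Let $X_j=B_jx_j/z_j$. Then $\mathbb EX=x$, $\mathbb EX_j^2=x_j^2/z_j$ and $\operatorname{Var}X_j=x_j^2/z_j-x_j^2$. Taking expectations in (2) with $h=X-x$ proves (a). For (b), increase $z$ until its sum is $k$, which does not increase $\Psi_2$. Then argue in the same way with the dependent rounding and (3). ∎

At the solution of a node of (REG), Lemma 1(a) and (1) give
$$\mathbb E\big[f(B)+\mu|B|\big]\le\eta(N)+\mu\sum_j\tau_jv_j.\tag{5}$$
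The bound (2) is a quadratic polynomial in $B$. The method of conditional expectations therefore finds a support satisfying the bound in (5) in polynomial time. We call it the *rounded solution*.

## 3. Bounds for Branch-and-Bound and Safe Screening

We state three bounds and then derive them in turn.

Fix any labels and any nonzero matrix $\bar A$. The algorithm receives the matrix with columns
$$A^j=s_j\bar A^j,$$
where the $s_j\in[\frac12,1]$ are independent with densities at most $1/\sigma$, and $0<\sigma\le\frac12$. The basic example is $s_j$ uniform on $[1-\sigma,1]$. This perturbation preserves all correlations between features. It amounts to replacing the ridge weight of feature $j$ by $1/(\gamma s_j^2)$, much as in the randomized lasso of Meinshausen & Bühlmann (2010).

Let $\bar\tau_j=\gamma\|\bar A^j\|_2^2/(8m)$, so that $\tau_j=s_j^2\bar\tau_j$. Define
$$d=\sum_{j=1}^n\min\Big\{1,\frac{\bar\tau_j}\sigma\Big\},\qquad R^2=\frac1m\sum_{i=1}^m\|\bar A_i\|_2^2 .$$
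Then $d\le\gamma R^2/(8\sigma)$. The parameter $d$ can be much smaller when the column norms decay.

**Proposition 1** (Tree Size for (REG)). *For all $\bar A,y,\gamma,\mu$, the expected number of branchings for (REG) is at most*
$$2n^2e^{3d}\ \le\ 2n^2\exp\Big(\frac{3\gamma R^2}{8\sigma}\Big).$$

**Proposition 2** (Tree Size for (CARD)). *For all $\bar A,y,\gamma,k$, the expected number of branchings for (CARD) is at most $3(n^3/\sigma)\,e^{280d}$.*

For standardized features $R^2=n$, so these exponents grow with $n$. The third bound addresses that case.

Let $(x^*,z^*)$ solve the relaxation of (REG), and put $\delta_j=\frac14\partial_j\mathcal L(x^*)^2$ and $r_j=\mu-\gamma\delta_j$. Given an upper bound $\bar\eta$ on $\eta_R$, the rule of Deza & Atamtürk (2022) fixes $z_j=z_j^*$ whenever $|r_j|>\bar\eta-\eta_{CR}$. (Our $\delta_j$ includes the normalization $1/m$ of the loss.) We take $\bar\eta$ to be the value of the rounded solution.

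**Proposition 3** (Features Surviving Safe Screening for (REG)). *In place of the density bound, suppose that for some $p>0$ the density of each $s_j$ at each point $a$ is at most $(p+\Pr(s_j>a))/\sigma$. Put*
$$\bar\tau=\max_j\bar\tau_j,\qquad\bar k=\mathbb E\|x^*\|_0,\qquad\Lambda=\bar\tau(\bar k+pn)/\sigma .$$
*Let $0<\beta<\frac13$ and $K=\Lambda/\beta$, and assume $\bar\tau K\le\sigma$. With probability at least $1-3\beta$, the rule leaves at most $2K(1+K)$ variables free, and the algorithm then needs at most $e^{9K}$ branchings.*

Every distribution in the original model qualifies with $p=1$. An exponential distribution truncated to $[1-w,1]$, with rate $1/\sigma=\log(n+1)/w$, qualifies with $p=1/n$. For standardized features it gives
$$\Lambda=\frac{\gamma(\bar k+1)\log(n+1)}{8w}.$$
The number of survivors then depends on $n$ only through $\log n$ and the sparsity $\bar k$ of the relaxation.

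### 3.1. Derivation of Proposition 1

Define the *excess* of a support by
$$e(S)=\frac{f(S)+\mu|S|-\eta_R}{\mu}.$$
For $P\subseteq[n]$, call $S\cap P$ the *trace* of $S$ on $P$. For $\theta>0$, put
$$Z_P(\theta)=\sum_{Q\subseteq P}\exp\Big(-\theta\min_{S:\,S\cap P=Q}e(S)\Big).$$
The *share* of a node in $Z_P(\theta)$ is the part of this sum indexed by traces of supports in the node. We show that branched nodes have large shares and that the whole sum is small.

**Shares of branched nodes.** Let $B$ be the independent rounding at a node $N$. Since $-\log a\ge1-a$, the entropy of $B\cap P$ is at least $2\sum_{j\in P}v_j$. For a random $Q$ with entropy $\mathcal H$ and any function $g$, Jensen's inequality gives $\sum_Qe^{-g(Q)}\ge e^{\mathcal H-\mathbb Eg(Q)}$, where the sum is over the possible values of $Q$. By (5), the share of $N$ is therefore at least
$$\exp\Big(2\sum_{j\in P}v_j-\theta\sum_j\tau_jv_j+\theta\,\frac{\eta_R-\eta(N)}\mu\Big).\tag{6}$$

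This is already informative without any perturbation. Take $\tau=\max_j\tau_j$ and $Z=Z_{[n]}(2/\tau)$. Every branched node has share at least one. So on every instance, for any choice of branching variables,
$$\#\text{branchings}\le nZ,\qquad\eta_R-\eta_{CR}\le\tfrac12\mu\tau\log Z .$$
For standardized features and $\gamma=1$, a support that is suboptimal by the price $\mu$ of one feature contributes only $e^{-16}$ to $Z$.

To handle unequal column norms, we let $P$ and $\theta$ depend on the node. For the analysis, number the features so that $\bar\tau_1\ge\dots\ge\bar\tau_n$. Write $V_t=\sum_{j\le t}v_j$.

**Lemma 2.** *Suppose $N$ is branched on a variable $j_0$ with $\tau_{j_0}\le\sigma$. There is a $t=t(N)\in[n]$ such that $[t]$ contains all variables branched on above $N$, and*
$$\sum_j\tau_jv_j\le\sigma d\,\frac{V_t}t .$$

*Proof.* Let $t_0\ge1$ be the number of indices with $\bar\tau_j\ge\tau_{j_0}$. By the branching rule, all variables branched on above $N$ lie in $[t_0]$.

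Put $a_j=\min\{\tau_{j_0},\bar\tau_j\}$ and $a_{n+1}=0$. This sequence is nonincreasing and constant on $[t_0]$, and its sum is at most $\sigma d$. Every free variable has $\tau_j\le a_j$. Let $t$ maximize $V_t/t$ over $t_0\le t\le n$. Summation by parts gives
$$\sum_j\tau_jv_j\le\sum_{i\ge t_0}(a_i-a_{i+1})V_i\le\frac{V_t}t\sum_{i\ge t_0}(a_i-a_{i+1})\,i=\frac{V_t}t\sum_ja_j.\qquad∎$$

**Exchanging scale for sparsity.** Our estimate of $Z_P$ is in the spirit of the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006). Here, however, the objective depends nonlinearly on the perturbation, and in a different way for each support. The following identity deals with this. Primes denote quantities for a second scale vector $s'\in[\frac12,1]^n$.

**Lemma 3.** *Let*
$$q_j=\frac{(s'_j)^{-2}+c\bar\tau_j}{s_j^{-2}+c\bar\tau_j},\qquad x'_j=\frac{s_jx_j}{s'_j},\qquad z'_j=q_jz_j .$$
*Then $\Psi'_c(x',z')=\Psi_c(x,z)$ and $q_j\le4$. If $s_j<s'_j$ and $c\bar\tau_j\le\frac12$, then $1-q_j\ge s'_j-s_j$.*

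*Proof.* The loss depends only on the products $s_jx_j$. The $j$-th summand in $\Psi_c$ equals
$$\Big(\frac{s_j^{-2}+c\bar\tau_j}{z_j}-c\bar\tau_j\Big)(s_jx_j)^2 .$$
Both are preserved. The bound $q_j\le4$ holds because the scales lie in $[\frac12,1]$. Finally,
$$1-q_j=(s'_j-s_j)\,\frac{1+s_j/s'_j}{s'_j(1+c\tau_j)},$$
and the fraction has numerator at least $\frac32$ and denominator at most $\frac32$. ∎

A family of sets *shatters* $J$ if every subset of $J$ is the trace on $J$ of a member. We use Pajor's lemma (Pajor, 1985): a family of subsets of a finite set shatters at least as many sets as it has members.

**Lemma 4.** *If $P$ is a fixed set with $\bar\tau_j\le\frac12$ for all $j\in P$, then*
$$\mathbb EZ_P(\theta)\le\exp\Big(\frac{4|P|}{\sigma\theta}\Big).$$

*Proof.* For $D>0$, let $\mathcal F_D=\{S\cap P:e(S)<D\}$. Fix $J\subseteq P$ and the scales outside $J$. Suppose $\mathcal F_D$ shatters $J$ under both $s$ and $s'$.

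Let $I=\{j\in J:s_j<s'_j\}$. Under $s$ there is a support $S$ with $S\cap J=I$ and $e(S)<D$. Let $x$ attain $f(S)$, and let $z$ be the indicator of $S$, so that $\Psi_1(x,z)=f(S)$. Lemma 3 with $c=1$ changes $z$ only on $I$, where it decreases. By Lemma 1(a),
$$\eta'_R\le\Psi'_1(x',z')+\mu\sum_jz'_j\le\eta_R+\mu D-\mu\sum_{j\in I}(s'_j-s_j).$$
Adding the same inequality with $s$ and $s'$ exchanged gives $\|s-s'\|_1\le2D$.

Thus the vectors $s_J$ for which $J$ is shattered lie in an $\ell_1$ ball of radius $2D$. If $|J|=i$, this ball has probability at most $(4D/\sigma)^i/i!$. There are at most $|P|^i/i!$ such sets $J$, so Pajor's lemma gives
$$\mathbb E|\mathcal F_D|\le\sum_{i\ge0}\frac{(4D|P|/\sigma)^i}{(i!)^2}.$$
The lemma now follows from
$$Z_P(\theta)=\int_0^\infty\theta e^{-\theta D}|\mathcal F_D|\,\mathrm dD,\qquad\int_0^\infty\theta e^{-\theta D}D^i\,\mathrm dD=\frac{i!}{\theta^i}.\tag{7}$$
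∎

*Proof of Proposition 1.* Let $H=\{j:\bar\tau_j>\sigma\}$, so that $|H|\le d$. If a node is branched on a variable with $\tau_j>\sigma$, then this variable and all those branched on above it lie in $H$. There are fewer than $2^{|H|}$ such nodes.

Consider any other branched node $N$. Put $t=t(N)$ and $\theta_t=2t/(\sigma d)$. By (6), Lemma 2 and $\eta(N)\le\eta_R$, the share of $N$ in $Z_{[t]}(\theta_t)$ is at least one.

Two such nodes with the same depth and the same $t$ disagree on the variable branched on at their last common ancestor. That variable lies in $[t]$, so the nodes have no trace on $[t]$ in common. Hence the number of branchings is at most
$$2^{|H|}+n\sum_{t=1}^nZ_{[t]}(\theta_t).$$

A trace on $[t]\setminus H$ has at most $2^{|H|}$ extensions to $[t]$, so $Z_{[t]}\le2^{|H|}Z_{[t]\setminus H}$. Lemma 4 gives $\mathbb EZ_{[t]\setminus H}(\theta_t)\le e^{2d}$. The expected number of branchings is therefore at most $2^d(1+n^2e^{2d})\le2n^2e^{3d}$. ∎

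Exact arithmetic is not essential. Suppose node bounds are computed to accuracy $\varepsilon\le\mu\sigma d/(4n)$, and we stop when the selected node has no free variable. The output is then $2\varepsilon$-optimal. Branched nodes have $\eta(N)\le\eta_R+2\varepsilon$, so by (6) the bound grows by a factor of at most $e$.

### 3.2. Derivation of Proposition 2

Problem (CARD) has no fixed price per feature, and the multiplier $\nu$ varies between nodes. We therefore measure excess in units of cardinality. For $|S|\le k$, redefine
$$e(S)=\inf\Big\{\sum_{j\notin S}z_j:\ z_j=1\text{ on }S,\ \ 0\le z_j\le\tfrac14\text{ off }S,\ \ \Psi_2(x,z)<\eta_C\Big\}.$$
This is the fractional number of extra features that $S$ needs in order to beat the optimum. Set $e(S)=\infty$ if $|S|>k$ or if no such $(x,z)$ exists. Define $Z_P$, $\mathcal F_D$ and shares as before with this excess.

**Lemma 5.** *If $P$ is a fixed set with $\bar\tau_j\le\frac14$ for all $j\in P$, then*
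$$\mathbb EZ_P(\theta)\le\frac n\sigma\exp\Big(\frac{16|P|}{\sigma\theta}\Big).$$

*Proof.* Fix $J\subseteq P$ with $|J|=i\ge1$, and fix the scales outside $J$. The set of $s_J$ for which $\mathcal F_D$ shatters $J$ is relatively open. Take two of its points $s,s'$, named so that $\eta_C\le\eta'_C$, and let $I=\{j\in J:s_j<s'_j\}$.

Under $s$, choose $S$ with $S\cap J=I$ and a pair $(x,z)$ showing that $e(S)<D$. Apply Lemma 3 with $c=2$. We have $z'\in[0,1]^n$, since $q_j\le1$ on $S$ and $q_j\le4$ elsewhere. Also $\Psi'_2(x',z')<\eta_C\le\eta'_C$. Lemma 1(b) then forces
$$k<\sum_jz'_j\le k-\sum_{j\in I}(s'_j-s_j)+4D .$$
If $s$ and $s'$ have the same coordinate sum, it follows that $\|s-s'\|_1\le8D$.

Use $i-1$ of the scales in $J$ and the sum of all $i$ as coordinates. This change of variables has Jacobian one. The sum ranges over an interval of length $i/2$, and each slice has volume at most $(16D)^{i-1}/(i-1)!$. Thus $J$ is shattered with probability at most
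$$\frac i{2\sigma}\cdot\frac{(16D/\sigma)^{i-1}}{(i-1)!}.$$
Pajor's lemma gives
$$\mathbb E|\mathcal F_D|\le1+\frac{|P|}{2\sigma}\sum_{i\ge0}\frac{(16D|P|/\sigma)^i}{(i!)^2}.$$
Now apply (7) and $1\le n/(2\sigma)$. ∎

**Lemma 6.** *Let $N$ be a branched node whose free variables all have $\tau_j\le\frac1{64}$. Let $B$ be the dependent rounding of its solution, and put $T=\sum_j\tau_jv_j$. Then $e(B)\le8T$ with probability at least $\frac12$.*

*Proof.* A fractional coordinate has $\xi_j\ne0$, and hence $A^j\ne0$. So $T>0$. Put
$$Y=\frac1{8m\nu}\Big\|\sum_j(B_j-z_j)\xi_jA^j\Big\|_2^2 .$$
By (3), $\mathbb EY\le2T$. Thus $Y\le4T$ with probability at least $\frac12$. Fix such a $B$.

Since $|B|=k=\sum_jz_j$, we may define
$$W=\sum_{j\notin B}z_j=\sum_{j\in B}(1-z_j).$$
Then $2W\ge\sum_jv_j\ge64T$, so $\varepsilon=8T/W\le\frac14$. Let $\zeta=(1-\varepsilon)B+\varepsilon z$ and $X_j=\zeta_j\xi_j$. By (1) and (2),
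$$F(X,\zeta)\le\eta(N)-\nu\sum_j(\zeta_j-z_j)+(1-\varepsilon)^2\nu Y\le\eta_C+4\nu T,$$
because $\zeta$ and $z$ have the same sum.

Obtain $\hat z$ from $\zeta$ by raising the coordinates in $B$ to one. Then
$$\begin{aligned}
\Psi_2(X,\hat z)&=F(X,\zeta)-\nu\sum_{j\in B}\zeta_j(1-\zeta_j)+2\nu\sum_{j\notin B}\tau_j\zeta_j(1-\zeta_j)\\
&\le\eta_C+4\nu T-\nu\varepsilon W\big(1-\varepsilon-\tfrac1{32}\big)\ <\ \eta_C .
\end{aligned}$$
Outside $B$ we have $\hat z_j=\varepsilon z_j\le\frac14$, and these entries sum to $8T$. ∎

*Proof of Proposition 2.* Let $H=\{j:\bar\tau_j>\sigma/32\}$, so that $|H|\le32d$. As before, fewer than $2^{|H|}$ nodes are branched on a variable with $\tau_j>\sigma/32$.

Lemmas 2 and 6 apply to every other branched node $N$. Put $t=t(N)$. By (4), the node contains supports of excess at most $8\sigma dV_t/t$ with at least $\frac12e^{V_t/2}$ distinct traces on $[t]$. For $\theta_t=t/(16\sigma d)$, its share in $Z_{[t]}(\theta_t)$ is therefore at least $\frac12$.

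Counting as in Proposition 1 and using Lemma 5, the expected number of branchings is at most
$$2^{|H|}\Big(1+2n\sum_{t=1}^n\mathbb EZ_{[t]\setminus H}(\theta_t)\Big)\le2^{32d}\Big(1+\frac{2n^3}\sigma e^{256d}\Big)\le\frac{3n^3}\sigma e^{280d}.\qquad∎$$

### 3.3. Derivation of Proposition 3

We first recall the Fenchel bound behind the screening rule. The inequalities
$$\mathcal L(x)\ge\mathcal L(x^*)+\nabla\mathcal L(x^*)'(x-x^*),\qquad\partial_j\mathcal L(x^*)\,x_j+\frac{x_j^2}{\gamma z_j}\ge-\gamma\delta_jz_j$$
are tight at $(x^*,z^*)$. Moreover, $r_j$ is the derivative of the objective in $z_j$ along $x_j=z_j\xi_j$. Hence $r_j>0$ forces $z_j^*=0$, and $r_j<0$ forces $z_j^*=1$. Together these facts give
$$F(x,z)+\mu\sum_jz_j\ge\eta_{CR}+\sum_j|r_j|\,|z_j-z_j^*|.\tag{8}$$

Let $M(\varepsilon)$ be the number of indices with $|r_j|\le\varepsilon\mu$.

**Lemma 7.** *For $0\le\varepsilon\le\sigma/2$, we have $\mathbb EM(\varepsilon)\le2\Lambda(1+2\varepsilon/\bar\tau)$.*

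*Proof.* Fix $j$ and the other scales. Remove the two penalty terms of feature $j$ from the relaxation, and let $h(u)$ be the minimum of the remaining objective subject to $s_jx_j=u$.

The function $h$ is convex and does not depend on $s_j$. The function $h(u)-\bar\tau u^2/\gamma$ is a minimum of concave functions, hence concave. So $h$ is differentiable, and $h'$ is nondecreasing with Lipschitz constant $2\bar\tau/\gamma$.

At $u^*=s_jx_j^*$ we have $\partial_j\mathcal L(x^*)=s_jh'(u^*)$. By (1), $u^*=-\frac\gamma2z_j^*s_j^2h'(u^*)$. Therefore
$$|h'(u^*)|\le|h'(0)|\le(1+\bar\tau)|h'(u^*)| .$$
If $h'(0)=0$, then $r_j=\mu$ and $j$ is not counted. Otherwise put $a=2\sqrt{\mu/\gamma}/|h'(0)|$. Then
$$\frac{(s_j/a)^2}{(1+\bar\tau)^2}\le\frac{\gamma\delta_j}\mu\le(s_j/a)^2,$$
with equality on the right if $x_j^*=0$. This has two consequences:

- If $|r_j|\le\varepsilon\mu$, then $s_j\in[a-\varepsilon,\ a+\varepsilon+\bar\tau]$, because $s_j\le1$.
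- If $s_j>a$, then $x_j^*\ne0$. Otherwise we would have both $z_j^*=0$ and $r_j<0$.

Let $G(b)=p+\Pr(s_j>b)$. The hypothesis says $-G'\le G/\sigma$, so $G(a-\varepsilon)\le e^{\varepsilon/\sigma}G(a)\le2G(a)$. Given the other scales, we obtain
$$\Pr(|r_j|\le\varepsilon\mu)\le\frac{2(2\varepsilon+\bar\tau)}\sigma\big(p+\Pr(x_j^*\ne0)\big).$$
Take expectations and sum over $j$. ∎

*Proof of Proposition 3.* Let $\varepsilon=\bar\tau K/2\le\sigma/2$ and $U=\{j:|r_j|\le\varepsilon\mu\}$. Put
$$Y=\sum_{j\in U}e^{-|r_j|/(\mu\bar\tau)}=\int_0^\infty e^{-u}M\big(\min\{u\bar\tau,\varepsilon\}\big)\,\mathrm du .$$
Lemma 7 gives $\mathbb EM(0)\le2\Lambda$, $\mathbb E|U|\le2\Lambda(1+K)$ and $\mathbb EY\le6\Lambda$. By Markov's inequality, with probability at least $1-3\beta$,
$$M(0)\le2K,\qquad|U|\le2K(1+K),\qquad Y\le6K .$$
Fractional coordinates have $r_j=0$, so (5) gives $\bar\eta-\eta_{CR}\le\mu\bar\tau M(0)/4\le\varepsilon\mu$. Hence the rule fixes every variable outside $U$.

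We count the remaining nodes by reduced costs, following Dey et al. (2021) and Borst et al. (2020). Complete each branched node to a binary vector $z$ by setting its free variables to $\lceil z_j^*\rceil$. By (8), $\sum_j|r_j||z_j-z_j^*|\le\varepsilon\mu$. The number of such vectors is at most
$$e^{\varepsilon/\bar\tau}\prod_{j\in U}\big(1+e^{-|r_j|/(\mu\bar\tau)}\big)\le e^{K/2+6K}.$$
Nodes of equal depth give distinct vectors, and branching occurs at no more than $|U|\le e^{2K}$ depths. ∎

## 4. Computational Hardness

We now show that the exponent in Proposition 1 has the best possible order among all algorithms.

The randomized Gap Exponential Time Hypothesis, Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), concerns 3-CNF formulas with linearly many clauses. It asserts that, for some fixed fraction, exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses.

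The linear-size reductions of Papadimitriou & Yannakakis (1991) then give constants $\Delta,\varepsilon_0,c_0>0$ with the following property. No randomized algorithm running in time $O(e^{c_0n})$ finds, with probability $\frac23$, an independent set within $\varepsilon_0n$ of the maximum in every $n$-vertex graph of degree at most $\Delta$.

**Proposition 4** (Optimality of the Exponent). *Assume randomized Gap-ETH. There are $c_1,\sigma_0>0$ such that the following holds for each fixed rational $\sigma\in(0,\sigma_0]$, with scales uniform on $[1-\sigma,1]$. No algorithm solves every perturbed instance of (REG) with probability $\frac23$, even to additive error $2^{-n}$, in time $\exp(c_1\gamma R^2/\sigma)$ times a polynomial in the size of $(\bar A,y,\gamma,\mu)$.*

The algorithm may read digits of the perturbed entries on demand.

*Proof.* Take a graph of degree at most $\Delta$ with independence number $\alpha$. For each edge $\{j,l\}$, give $\bar A$ a row with ones in positions $j$ and $l$. Add rows with a single one until each column has exactly $\Delta$ ones. Let all labels be $+1$. For $\sigma\le\tau\le\frac14$, set
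$$b=\frac\Delta{8m},\qquad\gamma=\frac\tau b,\qquad\mu=b\Big(4\tau-4\tau^2-\frac{4\tau^2}\Delta\Big).$$
Then $\bar\tau_j=\tau$ for all $j$, and $\gamma R^2=8n\tau$. The estimates below hold for every $s\in[1-\sigma,1]^n$, with absolute implied constants.

Write $u_j=s_jx_j$ and $a_i=\bar A_iu$. Since $\log(1+e^{-a})=\log2-a/2+\log\cosh(a/2)$,
$$\frac{f(S)-\log2}b=\min_{\operatorname{supp}u\subseteq S}\ \sum_{j\in S}\Big(\frac{u_j^2}{\tau_j}-4u_j\Big)+\frac8\Delta\sum_i\log\cosh\frac{a_i}2 .$$
The minimizer satisfies
$$u_j=2\tau_j\Big(1-\frac1\Delta\sum_{i:\bar A_{ij}=1}\tanh\frac{a_i}2\Big),\qquad j\in S .$$
This implies in turn that $u_j>0$, $a_i\ge0$, $u_j\le2\tau$, $a_i\le4\tau$, and $u_j=2\tau_j(1-O(\tau))$.

Let $E(S)$ be the number of edges inside $S$. Since $\tau_j=\tau(1-O(\sigma))$, the two terms of the minimum equal
$$-4\tau|S|\qquad\text{and}\qquad4\tau^2\Big(|S|+\frac{2E(S)}\Delta\Big),$$
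each up to an error $O((\sigma\tau+\tau^3)n)$. Therefore
$$f(S)+\mu|S|=\log2-\frac{\tau^2}{2m}\Big(|S|-2E(S)+O\big(\Delta n(\sigma/\tau+\tau)\big)\Big).\tag{9}$$

Deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $|S|-2E(S)$. Compare a $2^{-n}$-optimal support with a maximum independent set in (9). The support yields an independent set of size
$$\alpha-O\big(\Delta n(\sigma/\tau+\tau)\big)-o(1).$$

Choose a small rational constant $\rho$, depending only on $\Delta$ and $\varepsilon_0$, and put $\sigma_0=\rho^2$ and $\tau=\sigma/\rho$. Then $\sigma/\tau+\tau\le2\rho$, so the loss is below $\varepsilon_0n$ for large $n$. Also $\gamma R^2/\sigma=8n/\rho$. Taking $c_1=c_0\rho/16$ contradicts Gap-ETH. ∎

The construction also shows that some perturbation is necessary. With $\sigma=0$ and $\tau$ a small multiple of $1/n$, the $O(\cdot)$ term in (9) is below $\frac12$. An optimal support then yields a maximum independent set. Thus the unperturbed problem is NP-hard even when $\gamma R^2\le1$.

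## 5. Conclusion

After a random rescaling of the features, branch-and-bound with the conic relaxation solves (REG) and (CARD) with an expected tree size that is exponential only in $\gamma R^2/\sigma$. For (REG), this exponent is optimal up to a constant under Gap-ETH. The upper bounds use only convexity and smoothness of the loss, so they also hold for sparse ridge regression once $\tau_j$ is adjusted to its curvature.

The constants have not been optimized, and we do not claim that they predict observed running times. For standardized features, our sparsity-dependent bound covers only (REG) and requires strong regularization. Removing these two restrictions remains open.
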